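\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{\mathcal{T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\tro}{\theta_{r\mathrm{o}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}
\title{A Short Convergence Proof for Galerkin Approximations\\
to Final-state Controls of Parabolic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short proof is given of a convergence theorem of Corr\^ea,
L\'opez-Flores and Madureira. The theorem concerns a linear parabolic equation with
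homogeneous Dirichlet conditions, whose spatial operator has bounded,
time-independent coefficients, has a symmetric principal part and satisfies
G\aa rding's inequality. Finitely many square-integrable actuators are driven so as
to minimize the squared final-state error plus a positive multiple of the control
energy. With or without peak-value constraints, the optimal controls of the
semi-discrete Galerkin problems converge in $L_2$ to the exact one, provided that the
Galerkin spaces approximate every element of $H_0^1$. The proof consists of two
computations: one test function is inserted in the time-integrated error equation,
and two optimality conditions are subtracted. No approximation theorem for
semigroups and no compactness argument is used. The proof also bounds the control
error by a multiple of the best-approximation error of the impulse responses.
\end{abstract}

\section{Introduction}

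Optimal controls for parabolic equations are commonly computed after the equation has
been replaced by a finite system of ordinary differential equations. It then has to
be shown that the computed controls approach the true one as that system is enlarged.

For final-state control by source signals that depend only on time, this was done by
Corr\^ea, L\'opez-Flores and Madureira \cite{CLM}. Their main theorem
(\cite{CLM}, Propositions 4.4 and 5.2) states that the optimal controls of the
Galerkin problems converge in $L_2$, both with and without bounds on the magnitude of
the signals. Its analytical core, the convergence of the Galerkin semigroups, is
quoted from \cite{Morris}.

Here the theorem is proved directly, under the hypotheses of \cite{CLM}: bounded,
time-independent coefficients, a symmetric principal part, G\aa rding's inequality,
actuators in $L_2$, a positive control penalty, and Galerkin spaces that approximate
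every element of $H_0^1$. The spaces need not be nested, convection terms are allowed,
and the boundary need not be smooth.

The simplification comes from asking for less than convergence of the semigroups.
The control problem only requires the impulse responses of the actuators to converge
\emph{in mean square over time}. This quantity appears by itself when the equation is
integrated once in time and tested as in C\'ea's lemma.

The problem and earlier work are reviewed in Section \ref{sec:2}. The dependence of
the optimal control on the control-to-final-state operator is estimated in Section
\ref{sec:3}. The Galerkin error is bounded in Section \ref{sec:4}, which settles the
unconstrained case, and the constrained case follows in Section \ref{sec:5}. Section
\ref{sec:6} contains an example. The propositions are proved in the Appendix.

\section*{Notation}
\begin{itemize}
\item $\Omega\subset\mathbb{R}^q$ -- a bounded open set; $t_F>0$ -- the time horizon.
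All functions are real.
\item $\U=L_2(0,t_F)^m$ -- the space of control signals $\bu=(u_1,\dots,u_m)$.
\item $\ip{\cdot}{\cdot}$, $\|\cdot\|$ -- inner product and norm of $L_2(\Omega)$ or
of $\U$. For operators, $\|\cdot\|$ is the induced norm.
\item $V$ -- the space $H_0^1(\Omega)$ with the inner product
$\ip{\cdot}{\cdot}_V$ of \eqref{eq:split}.
\end{itemize}

\section{Background and Statement of the Problem}\label{sec:2}

Convergence of Galerkin approximations to parabolic equations with $L_2$ data is
classical, and several routes lead to it. One proves convergence of the resolvents and
transfers it to the time domain, by a theorem of Trotter--Kato type (\cite{CtE},
Theorem 3.7; \cite{VV}, Theorem 4.1 and Example 5.1) or, in a related setting, by the
Fourier--Laplace transform \cite{BSTW}. Another bounds the discrete solutions,
extracts a weak limit, identifies it, and recovers strong convergence from the energy
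identity (\cite{DL}, Section XVIII.3). A third treats smooth solutions by means of the
elliptic projection (\cite{Thomee}, Chapter 1), after which rough data can be reached
by density and stability. In \cite{CLM}, the passage from the equation to the controls
then goes through bounds on the discrete minimizers and convergence of the costs,
separately for the two problems.

None of these intermediate steps is needed below. The devices that replace them have
their own history. Integrating the error equation in time is known in finite element
analysis: see Baker \cite{Baker} for hyperbolic equations and, closest to the present
argument, Goswami, Pani and Yadav (\cite{GP}, \cite{GPY}) for parabolic problems with
rough data. Mean-square estimates in time are also found in \cite{Thomee}. Those works
seek optimal orders in a mesh size and rely on error estimates for the elliptic
problem. Here the device is combined with C\'ea's choice of test function \cite{Cea},
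for an arbitrary subspace and without any elliptic error estimate. Comparing two
variational inequalities is likewise standard in optimal control (see, for instance,
\cite{Hinze}). The contribution of this paper is the short, self-contained proof
obtained from these devices.

To state the problem, let $a^{ij}=a^{ji}$, $b^i$ and $c$ belong to $L_\infty(\Omega)$
and put, for $v,w\in H_0^1(\Omega)$,
\[
\B[v,w]=\int_\Omega\Big\{\sum_{i,j}a^{ij}v_{x_i}w_{x_j}
+\sum_i b^iv_{x_i}w+cvw\Big\}\,dx .
\]
G\aa rding's inequality is assumed: for some $\alpha>0$ and $\omega\ge0$,
\begin{equation}\label{eq:garding}
\B[v,v]\ge\alpha\|v\|_{H^1}^2-\omega\|v\|^2\qquad\forall v\in H_0^1(\Omega).
\end{equation}
The form is split into a symmetric part and a first-order part:
\begin{equation}\label{eq:split}
\begin{gathered}
\B[v,w]=\ip{v}{w}_V+\ip{Dv}{w},\\
\ip{v}{w}_V\triangleq\int_\Omega\sum_{i,j}a^{ij}v_{x_i}w_{x_j}\,dx+\kappa\ip{v}{w},
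\qquad Dv\triangleq\sum_i b^iv_{x_i}+(c-\kappa)v .
\end{gathered}
\end{equation}
By \eqref{eq:garding} and Young's inequality, $\kappa$ can be fixed so large that
$\|v\|_V^2\ge\frac{\alpha}{2}\|v\|_{H^1}^2+\|v\|^2$. Thus $\|\cdot\|_V$ is a Hilbert
norm equivalent to the $H^1$ norm and, for some constant $\gamma$,
\begin{equation}\label{eq:gamma}
\|v\|\le\|v\|_V,\qquad\|Dv\|\le\gamma\|v\|_V\qquad\forall v\in V .
\end{equation}

Let $A$ be the operator in $L_2(\Omega)$ given by $\ip{Av}{\phi}=-\B[v,\phi]$ for all
$\phi\in V$, on those $v\in V$ for which such an $Av\in L_2(\Omega)$ exists. The
well-posedness of the parabolic equation is part of the setting, as it is in
\cite{CLM} (see \cite{DL}, or \cite{Evans}, Chapter 7). That is, $A$ generates a
$C_0$-semigroup $S_A$ and, for $\beta\in L_2(\Omega)$, the function $y=S_A(\cdot)\beta$
is the weak solution with initial value $\beta$:
\begin{equation}\label{eq:weak}
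y\in L_2(0,t_F;V),\qquad
\ip{y(t)}{\phi}+\B\Big[\int_0^ty(\tau)\,d\tau,\phi\Big]=\ip{\beta}{\phi}
\quad\forall\phi\in V,\ \forall t\in[0,t_F].
\end{equation}

\begin{remark}
No approximation result is hidden in \eqref{eq:weak}. The equation is the semigroup
identity $A\int_0^ty\,d\tau=y(t)-\beta$. For $\beta\in\dom(A)$, the relation
$\frac{d}{dt}\|y\|^2=-2\B[y,y]$ and \eqref{eq:garding} give
$2\alpha\int_0^{t_F}\|y\|_{H^1}^2dt\le\exp(2\omega t_F)\|\beta\|^2$, and this bound
extends by continuity to all $\beta\in L_2(\Omega)$.\hfill$\nabla$
\end{remark}

Let the actuators $\beta_1,\dots,\beta_m$, the initial state $g$ and the target
$\theta_r$ belong to $L_2(\Omega)$, and let $f_S\in L_2(\Omega\times(0,t_F))$. The
controlled equation is
\[
\dot\theta=A\theta+f_S+\sum_{i=1}^m\beta_iu_i,\qquad\theta(0)=g .
\]
By variation of constants, $\theta(t_F)-\theta_r=\T\bu-\tro$. Here $\tro$ is $\theta_r$
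minus the final state for $\bu=0$, and the bounded operator $\T:\U\to L_2(\Omega)$ is
\begin{equation}\label{eq:T}
\T\bu\triangleq\int_0^{t_F}\sum_{i=1}^m u_i(\tau)\,S_A(t_F-\tau)\beta_i\,d\tau .
\end{equation}
For a fixed $\rho>0$, the unconstrained problem reads
\begin{equation}\label{eq:J}
\text{\underline{\emph{Prob.\ I}:}}\quad\min_{\bu\in\U}\J(\bu),\qquad
\J(\bu)\triangleq\|\T\bu-\tro\|^2+\rho\|\bu\|^2 .
\end{equation}

\section{Final State Positioning with a Perturbed Operator}\label{sec:3}

In this section, the effect of replacing $\T$ by another operator is estimated. The
admissible set is left arbitrary, so that one statement serves both control problems.

\begin{proposition}\label{prop:stab}
Let $\mathcal S\subset\U$ be nonempty, closed and convex. Let
$\tilde\T:\U\to L_2(\Omega)$ be bounded and linear, and let $\tilde\J$ be the
functional \eqref{eq:J} with $\tilde\T$ in place of $\T$. Then $\J$ and $\tilde\J$ have
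unique minimizers $\bu$ and $\tilde\bu$ on $\mathcal S$, and
\begin{equation}\label{eq:stab}
\rho\|\tilde\bu-\bu\|^2+\|\tilde\T\tilde\bu-\T\bu\|^2
\le\rho^{-1}\J(\bu)\,\|\tilde\T-\T\|^2 .
\end{equation}
If $0\in\mathcal S$, then in particular
$\|\tilde\bu-\bu\|\le\rho^{-1}\|\tro\|\,\|\tilde\T-\T\|$.\hfill$\nabla$
\end{proposition}

The right-hand side of \eqref{eq:stab} does not involve $\tilde\bu$, so no bound on the
approximate minimizers has to be established beforehand. It remains to approximate
$\T$ in norm.

\section{Approximate Solutions and Their Convergence}\label{sec:4}

Let $X_K$, $K=1,2,\dots$, be finite-dimensional subspaces of $V$. Denote by $P_K$ and
$Q_K$ the orthogonal projections onto $X_K$ in $L_2(\Omega)$ and in $V$, respectively.
The only assumption on these spaces is the approximability property of \cite{CLM}: the
$H^1$-distance from each $v\in V$ to $X_K$ tends to zero. Equivalently,
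\begin{equation}\label{eq:approx}
\|v-Q_Kv\|_V\to0\quad\text{as }K\to\infty,\qquad\forall v\in V .
\end{equation}
Define $\mathcal A_K:X_K\to X_K$ by $\ip{\mathcal A_Kv}{\phi}=-\B[v,\phi]$ for
$v,\phi\in X_K$, and put $S_K(t)=\exp(t\mathcal A_K)$. Let $\T_K$ be given by
\eqref{eq:T} with $S_K(\cdot)P_K$ in place of $S_A(\cdot)$. The approximating problem is
\[
\text{\underline{\emph{Prob.\ $I_K$}:}}\quad\min_{\bu\in\U}\J_K(\bu),\qquad
\J_K(\bu)\triangleq\|\T_K\bu-\tro\|^2+\rho\|\bu\|^2 .
\]
The errors are expressed through the distance $\delta_K$ from the impulse responses to
$X_K$ and a constant $C$ that does not depend on $K$:
\begin{equation}\label{eq:delta}
\delta_K^2\triangleq\sum_{i=1}^m\int_0^{t_F}\|(I-Q_K)S_A(t)\beta_i\|_V^2\,dt,
\qquad C^2\triangleq2\exp[(1+\gamma^2)t_F].
\end{equation}

\begin{proposition}\label{prop:op}
\emph{\textbf{(a)}} For every finite-dimensional subspace $X_K\subset V$,
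$\|\T-\T_K\|\le C\delta_K$.\\
\emph{\textbf{(b)}} If \eqref{eq:approx} holds, then $\delta_K\to0$.\hfill$\nabla$
\end{proposition}

Together with Proposition \ref{prop:stab}, this gives the unconstrained half of the
theorem (\cite{CLM}, Corollary 2.1 and Proposition 4.4), with an error bound.

\begin{proposition}\label{prop:free}
Prob.\ I and Prob.\ $I_K$ have unique solutions $\bu_{\mathrm o}$ and $\bu_K$, and
\[
\|\bu_K-\bu_{\mathrm o}\|\le C\rho^{-1}\|\tro\|\,\delta_K .
\]
If \eqref{eq:approx} holds, then $\bu_K\to\bu_{\mathrm o}$ in $L_2(0,t_F)^m$ and
$\J(\bu_K)\to\J(\bu_{\mathrm o})$.\hfill$\nabla$
\end{proposition}

\section{Peak-value Constraints}\label{sec:5}

In this section, bounds $\mu_1,\dots,\mu_m\ge0$ are imposed on the signals. With
\[
\mathcal S_\mu\triangleq\{\bu\in\U:\ |u_i(t)|\le\mu_i\text{ for a.e. }t,\
i=1,\dots,m\},
\]
the exact and approximating problems are
\[
\text{\underline{\emph{Prob.\ II}:}}\quad\min_{\bu\in\mathcal S_\mu}\J(\bu),
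\qquad\qquad
\text{\underline{\emph{Prob.\ $II_K$}:}}\quad\min_{\bu\in\mathcal S_\mu}\J_K(\bu).
\]
The constrained half of the theorem (\cite{CLM}, Propositions 5.1 and 5.2) holds with
the same bound, whatever the values of the $\mu_i$.

\begin{proposition}\label{prop:con}
Prob.\ II and Prob.\ $II_K$ have unique solutions $\bu_c$ and $\bu_c^K$, and
\[
\|\bu_c^K-\bu_c\|\le C\rho^{-1}\|\tro\|\,\delta_K .
\]
If \eqref{eq:approx} holds, then $\bu_c^K\to\bu_c$ in $L_2(0,t_F)^m$ and
$\J(\bu_c^K)\to\J(\bu_c)$.\hfill$\nabla$
\end{proposition}

\section{An Example for the Heat Equation}\label{sec:6}

Let $\Omega=(0,\pi)$ and $\B[v,w]=\ip{v_x}{w_x}$, with a single actuator $\beta$. Let
$X_K$ be spanned by $\phi_k(x)=\sqrt{2/\pi}\sin kx$, $k\le K$. The choice $\kappa=1$
already gives an equivalent norm satisfying \eqref{eq:gamma} with $\gamma=1$, and
\[
\delta_K^2=\sum_{k>K}(1+k^2)\,\frac{1-\exp(-2k^2t_F)}{2k^2}\,\ip{\beta}{\phi_k}^2
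\le\|\beta-P_K\beta\|^2 .
\]
Proposition \ref{prop:op} is meant for arbitrary subspaces and is not sharp here.
Since the modes decouple, a direct computation as in (\cite{CLM}, Section 6.1) gives
\[
\|\T-\T_K\|^2\le\sum_{k>K}\frac{\ip{\beta}{\phi_k}^2}{2k^2}.
\]
If $\beta$ is the indicator function of an interval, then $\ip{\beta}{\phi_k}=O(1/k)$.
Proposition \ref{prop:stab} then shows that $\|\bu_K-\bu_{\mathrm o}\|$ and
$\|\bu_c^K-\bu_c\|$ are $O(K^{-3/2})$. The comparison of costs in \cite{CLM} bounds
these errors by a multiple of $\|\T-\T_K\|^{1/2}$, which gives $O(K^{-3/4})$.

\section{Concluding remarks}

The convergence theorem of \cite{CLM} has been obtained under its original hypotheses
from two inequalities, \eqref{eq:A1} and \eqref{eq:A3} below. Once the equation is
known to be well posed, the tools are orthogonal projection, the Cauchy--Schwarz
inequality, an integrating factor and dominated convergence. Not even the stability of
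the Galerkin scheme has to be proved first.

The argument does use the symmetry $a^{ij}=a^{ji}$ assumed in \cite{CLM}, although $\B$
itself may be neither symmetric nor coercive. The semigroup theorems of \cite{CtE} and
\cite{VV} cover general sectorial forms and give convergence uniformly in time. Neither
of these extensions is claimed here, and the theorem requires neither.

\begin{thebibliography}{99}

\bibitem{Baker} Baker, G.A., \emph{Error Estimates for Finite Element Methods for
Second Order Hyperbolic Equations}, SIAM J. Numer. Anal., vol.~\textbf{13},
pp.~564--576, 1976.

\bibitem{BSTW} Buchinger, A.; Seifert, C.; Trostorff, S.; Waurick, M., \emph{Spatial
Approximation for Evolutionary Equations}, arXiv:2512.15354, 2025.

\bibitem{Cea} C\'ea, J., \emph{Approximation variationnelle des probl\`emes aux
limites}, Ann. Inst. Fourier, vol.~\textbf{14}, pp.~345--444, 1964.

\bibitem{CtE} Chill, R.; ter Elst, A.F.M., \emph{Weak and Strong Approximation of
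Semigroups on Hilbert Spaces}, arXiv:1609.00040, 2016.

\bibitem{CLM} Corr\^ea, G.O.; L\'opez-Flores, M.M.; Madureira, A.L., \emph{Final-state,
Open-loop Control of Parabolic PDEs with Dirichlet Boundary Conditions},
arXiv:2209.00683, 2022 (revised version).

\bibitem{DL} Dautray, R.; Lions, J.L., \emph{Mathematical Analysis and Numerical
Methods for Science and Technology}, vol.~\textbf{5}, Springer, 1992.

\bibitem{Evans} Evans, L.C., \emph{Partial Differential Equations}, 2nd ed., American
Mathematical Society, 2010.

\bibitem{GP} Goswami, D.; Pani, A.K., \emph{An Alternate Approach to Optimal
$L^2$-Error Analysis of Semidiscrete Galerkin Methods for Linear Parabolic Problems
with Nonsmooth Initial Data}, Numer. Funct. Anal. Optim., vol.~\textbf{32}, 2011.

\bibitem{GPY} Goswami, D.; Pani, A.K.; Yadav, S., \emph{Optimal $L^2$ Estimates for
Semidiscrete Galerkin Methods for Parabolic Integro-differential Equations with
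Nonsmooth Data}, Oxford Centre for Collaborative Applied Mathematics, Report 09/38,
2009.

\bibitem{Hinze} Hinze, M., \emph{A Variational Discretization Concept in Control
Constrained Optimization: The Linear-Quadratic Case}, Comput. Optim. Appl.,
vol.~\textbf{30}, pp.~45--61, 2005.

\bibitem{Morris} Morris, K.A., \emph{Design of Finite-dimensional Controllers for
Infinite-dimensional Systems by Approximation}, J. Math. Systems, Estimation, and
Control, vol.~\textbf{4}, no.~2, pp.~1--30, 1994.

\bibitem{Thomee} Thom\'ee, V., \emph{Galerkin Finite Element Methods for Parabolic
Problems}, 2nd ed., Springer, 2006.

\bibitem{VV} Vogt, H.; Voigt, J., \emph{On Sequences of Sectorial Forms Converging
`from Above'}, arXiv:2209.12204, 2022.

\end{thebibliography}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent\underline{\textbf{Proof of Proposition \ref{prop:stab}:}}
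Up to an additive constant, $\J$ is the squared distance to a fixed point of $\U$ in
the equivalent Hilbert norm $(\rho\|\cdot\|^2+\|\T\cdot\|^2)^{1/2}$. It therefore has
exactly one minimizer on the closed convex set $\mathcal S$, and so does $\tilde\J$. Put
\[
\bw=\tilde\bu-\bu,\qquad r=\T\bu-\tro,\qquad s=\tilde\T\tilde\bu-\T\bu,\qquad
\Delta=\tilde\T-\T .
\]
The derivative of each functional at its minimizer, in the direction of the other
minimizer, is nonnegative:
\[
\rho\ip{\bu}{\bw}+\ip{r}{\T\bw}\ \ge\ 0\ \ge\
\rho\ip{\tilde\bu}{\bw}+\ip{r+s}{\tilde\T\bw}.
\]
Subtracting, and using $\tilde\T\bw=s-\Delta\bu$ and the Cauchy--Schwarz inequality,
gives
\begin{equation}\label{eq:A1}
\rho\|\bw\|^2+\|s\|^2\le\ip{s}{\Delta\bu}-\ip{r}{\Delta\bw}
\le\|\Delta\|\big(\|s\|^2+\rho\|\bw\|^2\big)^{1/2}
\big(\|\bu\|^2+\rho^{-1}\|r\|^2\big)^{1/2}.
\end{equation}
The last factor equals $(\J(\bu)/\rho)^{1/2}$, which proves \eqref{eq:stab}. If
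$0\in\mathcal S$, then $\J(\bu)\le\J(0)=\|\tro\|^2$.\hfill$\blacksquare$

\bigskip
\noindent\underline{\textbf{Proof of Proposition \ref{prop:op}:}}
\textbf{(a)} Fix one actuator $\beta=\beta_i$, let $y=S_A(\cdot)\beta$ and
$y_K=S_K(\cdot)P_K\beta$, and put
\[
e=y-y_K,\qquad E(t)=\int_0^te(\tau)\,d\tau,\qquad z=y-Q_Ky .
\]
Since $e\in L_2(0,t_F;V)$, the function $\|E\|_V^2$ is absolutely continuous, with
derivative $2\ip{E}{e}_V$.

For $\phi\in X_K$ one has $\ip{\dot y_K}{\phi}+\B[y_K,\phi]=0$ and
$\ip{y_K(0)}{\phi}=\ip{\beta}{\phi}$. Hence $y_K$ satisfies the equation in
\eqref{eq:weak} for these $\phi$. Subtracting the two equations and using
\eqref{eq:split} gives
\begin{equation}\label{eq:A2}
\ip{e(t)+DE(t)}{\phi}+\ip{E(t)}{\phi}_V=0\qquad\forall\phi\in X_K .
\end{equation}
For almost every $t$, take $\phi=e(t)-z(t)=Q_Ky(t)-y_K(t)\in X_K$. Expanding the
squares shows that
\[
2\ip{e+DE}{e-z}=\|e\|^2+\|e-z+DE\|^2-\|z\|^2-\|DE\|^2 .
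\]
Discard the second square and put $\lambda=1+\gamma^2$. Then \eqref{eq:A2} and
\eqref{eq:gamma} yield
\begin{equation}\label{eq:A3}
\|e\|^2+\frac{d}{dt}\|E\|_V^2\le\|z\|^2+\|DE\|^2+2\ip{E}{z}_V
\le2\|z\|_V^2+\lambda\|E\|_V^2 .
\end{equation}
Multiply by $\exp(-\lambda t)$ and integrate. Since $E(0)=0$,
\[
\exp(-\lambda t_F)\Big\{\int_0^{t_F}\|e\|^2dt+\|E(t_F)\|_V^2\Big\}
\le2\int_0^{t_F}\|z\|_V^2\,dt .
\]
Write $e_i$ for the error belonging to $\beta_i$. Summing over $i$ gives
$\sum_i\int_0^{t_F}\|e_i\|^2dt\le C^2\delta_K^2$. By the Cauchy--Schwarz inequality,
\[
\|(\T-\T_K)\bu\|\le\int_0^{t_F}\sum_{i=1}^m|u_i(\tau)|\,\|e_i(t_F-\tau)\|\,d\tau
\le C\delta_K\|\bu\|\qquad\forall\bu\in\U .
\]

\noindent\textbf{(b)} By \eqref{eq:approx}, each integrand in \eqref{eq:delta} tends to
zero for almost every $t$. It is at most $\|S_A(t)\beta_i\|_V^2$, which is integrable
by \eqref{eq:weak}. Dominated convergence gives $\delta_K\to0$.\hfill$\blacksquare$

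\bigskip
\noindent\underline{\textbf{Proof of Propositions \ref{prop:free} and \ref{prop:con}:}}
The sets $\U$ and $\mathcal S_\mu$ are convex and contain $0$. Both are closed, the
latter because an $L_2$-convergent sequence has a subsequence that converges almost
everywhere. Apply Proposition \ref{prop:stab} to each set with $\tilde\T=\T_K$, and
insert Proposition \ref{prop:op}. The costs converge because $\J$ is
continuous.\hfill$\blacksquare$

\end{document}
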